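# From Signed Walks to Arbitrary Set Functions: The Limits of Monotonicity and Submodularity in Comparative Influence Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Comparative Independent Cascade (Com-IC) model of Lu, Chen and Lakshmanan, global adoption probabilities (GAPs) describe how items compete with or complement one another. Monotonicity and submodularity of the spread have been analyzed for two items that mutually compete or mutually complement. We treat any fixed number of items and every choice of GAPs strictly between 0 and 1, with each user reconsidering items in a fixed random order. Which functions can occur as the spread of added seeds, on top of existing ones, is governed by the signs of walks in a small graph on the items. If an item lies on no closed walk, its spread is a coverage function. If it lies only on positive closed walks, its spread is monotone, and *every* strictly increasing set function occurs up to scale and an additive constant. If it lies on a negative closed walk, *every* set function occurs up to an additive constant. We classify the effect of one item's seeds on another item in the same way. For fixed rational GAPs in this range, maximizing the gain over existing seeds is either $(1-1/e-\epsilon)$-approximable or NP-hard to approximate within $n^{1-\epsilon}$. For two items, we also complete the characterization of monotonicity and self-submodularity on the whole closed GAP space.

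## 1 Introduction

Algorithms for influence maximization usually rest on two properties of the spread: extra seeds never hurt, and their returns diminish [9]. These properties become delicate when several products spread together. The Com-IC model of Lu, Chen and Lakshmanan [10] captures this setting. Edges carry information, and an informed user adopts an item with a probability that depends on what she already owns.

For two items, Lu et al. proved monotonicity under mutual competition and under mutual complementarity, and self-submodularity under one-way complementarity. They asked for a characterization over the entire GAP space, and for an analysis of the extension to $m$ items with $m2^{m-1}$ parameters. Chen and Zhang [5] later determined self-submodularity in the two mutual cases. This leaves the mixed half of the two-item space, as well as the model with three or more items.

A counterexample to submodularity also leaves a further question. Some weaker property, such as a positive submodularity ratio [6], might survive and support an algorithm. This seems plausible when a few fixed parameters govern all users and the interactions are weak.

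We show that no such weaker inequality survives when all GAPs lie in $(0,1)$. Consider three competing streaming services. An informed user subscribes to a service with probability $0.50$, $0.49$ or $0.48$, according to whether she already has zero, one or two of the others. Take any set function $f$ on any finite set $U$. Our main theorem gives a network, with some existing subscribers, in which seeding the first service at $S\subseteq U$ yields exactly $f(S)+c$ expected subscribers, for a constant $c$. With only two such services, the spread is always monotone.

The difference comes from the *interaction graph*, which has a positive arc when one item can help another and a negative arc when it can hurt. Three competitors form a negative cycle: the first blocks the second, which frees the third, which blocks the first.

The difficulty is to realize such a walk in isolation. All items use the same live edges, and all users have the same GAPs. A piece of network meant to carry one item therefore carries others too, and their effects may be stronger and of the opposite sign. We build gadgets that remove these side effects.

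Our contributions are the following. The first three assume that all GAPs lie in $(0,1)$.

- We classify the possible spread functions, for any number of items, by the signs of walks in the interaction graph (Theorem 1, §4).
- We deduce exact criteria for monotonicity and submodularity. In particular, the reverse-reachable (RR) set framework of [10] applies whenever self-submodularity holds on all networks (§5.2).
- We prove an approximability dichotomy, for fixed rational GAPs, for maximizing the gain over existing seeds (Theorem 2, §4).
- For two items, we settle the mixed cases including their boundary (Theorem 3, §5.3). This confirms the failure of cross-monotonicity that Lu et al. conjectured in their Example 2.

The main constructions are in §6. The remaining proofs are in the appendix.

## 2 Background & Related Work

A set function $f$ is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. It is *strictly increasing* if $f(S)<f(S')$ whenever $S\subsetneq S'$. A *coverage function* is a nonnegative combination of functions $\mathbf 1[S\cap R\ne\emptyset]$. Coverage functions are nondecreasing and submodular, so the greedy algorithm maximizes them within $1-1/e$ under a cardinality constraint [12]. RR-set algorithms work by sampling the sets $R$ [3].

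The closest work is [10] and [5]. Chen and Zhang characterize self-submodularity for two mutually competing or mutually complementary items. They also characterize cross-submodularity in the complementary case, correcting Theorem 5 of [10]. For the mixed case, [10] gives a counterexample to self-monotonicity at special GAPs, and a single possible world that violates cross-monotonicity.

Other multi-item models behave differently. Purely competitive cascades can remain submodular for many products [2], while some competitive threshold models are not monotone [4]. Tong, Wang and Dong [16] prove inapproximability for multiple cascades when each node has its own activation function. Schoenebeck and Tao [14] prove it for fixed non-submodular local influence functions of one item. He and Kempe [8] show that the difference of two independent cascade spreads is hard to maximize within $n^{1-\epsilon}$.

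We borrow two ideas. That consistent signs imply monotonicity is a standard principle for monotone dynamical systems [1, 15], related to Harary's balance of signed graphs [7]. Lemma 1 adapts it to Com-IC. Lemma 5 uses the series–parallel amplification of Moore and Shannon [11].

## 3 The Com-IC Model with Many Items

**Global adoption probabilities.** Let $I$ be a set of $m\ge2$ items. Following the proposal in [10], the GAPs $\mathbf Q$ consist of a number $q_{X|T}\in[0,1]$ for each $X\in I$ and $T\subseteq I\setminus\{X\}$. We call $\mathbf Q$ *interior* if all these numbers lie in $(0,1)$. The smallest and largest are $q_{\min}$ and $q_{\max}$.

**Diffusion dynamics.** A *network* is a directed graph $G=(V,E,p)$ with edge probabilities and a seed set $S_X$ for each item. A *possible world* consists of the following independent choices. Each edge $e$ is live with probability $p_e$. Each node $v$ has a uniform threshold $\alpha^v_X\in[0,1]$ for each item, a uniform order $\pi_v$ of its in-neighbors, and a uniform order $\tau_v$ of the items. Diffusion then proceeds as follows.

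1. At step 0, each node $v$ adopts the items for which it is a seed, in the order $\tau_v$.
2. An adoption at step $t-1$ sends a message naming the item along each live out-edge. It arrives at step $t$.
3. A node $v$ handles the messages of a step one at a time. Senders are ordered by $\pi_v$, and messages from one sender by order of adoption.
4. On each message, $v$ becomes informed of its item. It then scans the items $m$ times in the order $\tau_v$, adopting each one that is *eligible* when scanned. An unadopted item $X$ is eligible if $v$ is informed of it and $\alpha_X^v\le q_{X|T}$, where $T$ is the set that $v$ currently holds.

Adoptions are permanent. After the scans, no item is eligible. We write $\sigma_Y$ for the expected number of nodes that adopt $Y$.

For $m=2$ this is the possible world model of [10], which is equivalent to Com-IC by their Lemma 1. For $m\ge3$ an order of reconsideration must be specified, and rule 4 is our choice.

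**Interaction graph.** For distinct items $X,Y$, draw a *positive arc* from $X$ to $Y$ if $q_{Y|T\cup\{X\}}>q_{Y|T}$ for some $T\subseteq I\setminus\{X,Y\}$. Draw a *negative arc* if $q_{Y|T\cup\{X\}}<q_{Y|T}$ for some such $T$. We call $T$ a *context* of the arc. Both arcs may be present.

The sign of a walk is the product of the signs of its arcs, and we identify signs with $\pm1$. Let $\Sigma(X,Y)$ be the set of signs of walks from $X$ to $Y$ that have at least one arc.

## 4 Formal Problem Statements

Fix items $X$ and $Y$, possibly equal. Given a network and a set $U\subseteq V$, the *$(X,Y)$-response function* maps $S\subseteq U$ to the value of $\sigma_Y$ when $S_X$ is replaced by $S_X\cup S$.

**Problem 1 (Realizability).** For fixed $\mathbf Q,X,Y$, which set functions are response functions?

**Theorem 1.** *Let $\mathbf Q$ be interior, and let $U$ be a finite set.*

1. *Suppose $\Sigma(X,Y)=\emptyset$. Every response function is constant if $X\neq Y$, and is a constant plus a coverage function if $X=Y$.*
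2. *Suppose $\Sigma(X,Y)=\{s\}$. Then $sf$ is nondecreasing for every response function $f$. Conversely, if $f:2^U\to\mathbb R$ and $sf$ is strictly increasing, then $\lambda f+c$ is a response function for some $\lambda>0$ and $c$.*
3. *Suppose $\Sigma(X,Y)=\{+,-\}$. For every $f:2^U\to\mathbb R$, there is a constant $c$ such that $f+c$ is a response function.*

*The realizing networks can be taken acyclic.*

A negative closed walk traversed twice is positive. So when $X=Y$, a single negative closed walk through $X$ puts us in case 3. The theorem allows real edge probabilities and gives no bound on $c$ or on the size of the network. The next result uses networks of polynomial size.

**Problem 2 (GainMax).** Fix $\mathbf Q,X,Y$. Given an $n$-node network with its existing seeds and a budget $k\ge1$, add at most $k$ seeds of $X$, anywhere in the network, to maximize the increase in $\sigma_Y$.

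**Theorem 2.** *Fix rational interior GAPs $\mathbf Q$ and $\epsilon>0$. If $+\in\Sigma(X,Y)$, then GainMax is NP-hard to approximate within $n^{1-\epsilon}$, even on acyclic networks. Otherwise it has a randomized polynomial-time $(1-1/e-\epsilon)$-approximation.*

Like CompInfMax in [10], GainMax measures a boost. Unlike SelfInfMax and CompInfMax, it allows existing seeds of the item being placed. Our reduction uses such seeds, so Theorem 2 makes no hardness claim for those two problems.

## 5 Properties of Com-IC

### 5.1 An Equivalent Circuit Model

Fix a possible world. We first schedule the diffusion in a way that does not depend on the seeds.

For each node $v$ and step $t\le m|V|$, define a list $L(v,t)$ of operations. The list $L(v,0)$ has one *seed* operation for each item, in the order $\tau_v$. For $t\ge1$, go through the live in-neighbors $u$ of $v$ in the order $\pi_v$. For each $u$, go through the seed and test operations $\omega$ of $L(u,t-1)$ in order. If $\omega$ concerns item $Z$, append to $L(v,t)$:

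- a *hear* operation, which informs $v$ of $Z$ if $u$ holds $Z$ just after $\omega$;
- the $m^2$ *test* operations that make up $m$ scans.

These lists reproduce the diffusion. Indeed, if $\omega$ was not a new adoption, then either $u$ does not hold $Z$ or $v$ is already informed of it. In both cases the appended operations change nothing.

The bits "$v$ is informed of $Z$" and "$v$ holds $Z$" after each operation are thus the gates of a Boolean circuit with inputs $\mathbf 1[v\in S_Z]$. Give all these bits the label $Z$. A hear gate is an OR of gates with its own label. A test gate has the form

$$\mathrm{holds}(Z)\ \vee\ \big(\mathrm{informed}(Z)\wedge \mathbf 1[\alpha_Z^v\le q_{Z|T}]\big),\tag{1}$$

where $T$ is the set of other items held.

### 5.2 Monotonicity and Submodularity

**Lemma 1.** *Let $\mathbf Q$ be arbitrary. Fix a possible world and all seed sets other than $S_X$.*

1. *The set of $Y$-adopters is nondecreasing in $S_X$ if $-\notin\Sigma(X,Y)$. It is nonincreasing if $X\ne Y$ and $+\notin\Sigma(X,Y)$.*
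2. *If $\Sigma(X,X)=\emptyset$, then each node $v$ has a set $R_v$ such that $v$ adopts $X$ exactly when $S_X\cap R_v\neq\emptyset$.*

*Proof.* Count the empty walk at $X$ as positive. We prove two statements together by induction through the circuit. A gate labeled $Z$ is nondecreasing in $S_X$ if there is no negative walk from $X$ to $Z$. It is nonincreasing if there is no positive walk.

Only gates of the form (1) need an argument. Suppose there is no negative walk to $Z$, and consider an input with another label $Z'$.

- If $Z'$ has only a positive arc to $Z$, the gate is nondecreasing in this input. There is no negative walk to $Z'$, so the input is nondecreasing in $S_X$.
- If $Z'$ has only a negative arc to $Z$, the gate is nonincreasing in this input. There is no positive walk to $Z'$, so the input is nonincreasing in $S_X$.
- If $Z'$ has both arcs, there is no walk to $Z'$, and the input is constant. If it has neither, the gate ignores the input.

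The gate is also nondecreasing in its inputs labeled $Z$. Changing the inputs one at a time proves the first statement. The second is symmetric.

For part 2, no item with an arc to $X$ is reachable from $X$, so the gates of such items are constant. The indicator in (1) is then constant for $Z=X$. Hence every gate labeled $X$ is an OR, possibly empty, of inputs $\mathbf 1[u\in S_X]$. ∎

Taking expectations gives the restrictions in Theorem 1. Its realizability statements are proved in §6. We first record the consequences.

**Corollary 1.** *Let $\mathbf Q$ be interior. Then $\sigma_Y$ is nondecreasing in $S_X$ on all networks if and only if $-\notin\Sigma(X,Y)$. It is submodular in $S_X$ on all networks if and only if $\Sigma(X,Y)=\emptyset$.*

*Proof.* Sufficiency follows from Lemma 1. For necessity, response functions inherit both properties. On two elements, a positive walk realizes $|S|^2$ and a negative walk realizes $2^{-|S|}$, up to scale and a constant. Neither is submodular, and the second is decreasing. ∎

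Lemma 1(2) gives properties (P1) and (P2) of [10], on which their RR-set framework rests. For interior GAPs, that framework therefore covers every self-submodular case.

Whenever $+\in\Sigma(X,Y)$, we can realize $\delta|S|+\mathbf 1[S=U]$ on two elements, up to scale and a constant. The sum of the two individual gains is then a fraction $2\delta/(1+2\delta)$ of the joint gain. So there is no positive lower bound on the submodularity ratio, however weak the interactions are.

**Corollary 2.** *The GAPs for which a given item is self-monotone on all networks have volume $1/2$ when $m=2$, and volume $1/432$ when $m=3$.*

*Proof.* Almost every $\mathbf Q$ is interior with distinct entries, so every ordered pair of items has an arc. By Corollary 1, the item $X$ is then self-monotone exactly when, for each $Z$, all walks from $X$ to $Z$ have the same sign. Equivalently, the items split into two camps, one possibly empty, with only positive arcs inside camps and only negative arcs between them.

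There are $2^{m-1}$ splits. For $m=2$, each has volume $(1/2)^2$. For $m=3$, a split allows 2 of the 24 orderings of each item's four GAPs. The total volume is $4/12^3$. ∎

### 5.3 Two Items in the Mixed Setting

On the boundary of the GAP space, a walk need not be realizable. For two items we identify the exceptions in the mixed setting.

**Theorem 3.** *Let $\mathbf Q\in[0,1]^4$ satisfy $q_{A|B}<q_{A|\emptyset}$ and $q_{B|\emptyset}<q_{B|A}$.*

1. *There is a network on which $\sigma_B$ is neither nondecreasing nor submodular in $S_B$.*
2. *If $q_{A|\emptyset}=1$ or $q_{B|\emptyset}=0$, then on every network $\sigma_A$ is nondecreasing and submodular in $S_A$, $\sigma_A$ is nonincreasing in $S_B$, and $\sigma_B$ is nondecreasing in $S_A$.*
3. *Otherwise, each of the four properties in part 2 fails on some network.*

Exchanging $A$ and $B$ gives the other mixed quadrant. In the two mutual quadrants, self- and cross-monotonicity always hold [10, Theorem 3], and self-submodularity is characterized in [5, Theorems 1 and 3]. These three properties are therefore determined on all of $[0,1]^4$.

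## 6 Realizing Set Functions

Throughout this section $\mathbf Q$ is interior, and edges have probability 1 unless stated otherwise. A node *accepts* $Z$ if its threshold for $Z$ is at most $q_{\min}$. It *refuses* $Z$ if the threshold exceeds $q_{\max}$. Both events have positive probability.

We use the first arc of a walk to compute a Boolean function of the added seeds (§6.4). The remaining arcs pass the answer to the target item (§6.2 and §6.3).

### 6.1 A General Gadget Framework

**Ports.** A *$Z$-port* is a node that is a seed for every item except $Z$. It *fires* when it adopts $Z$. With probability $\kappa_Z=q_{Z|I\setminus\{Z\}}$ it fires upon its first $Z$-message, and otherwise it never fires. It ignores all other messages. The price of this filter is that it announces all other items to its out-neighbors at step 1.

**Wires.** A *$Z$-wire* of length $D\ge3$ from a node $u$ consists of $D$ layers of $Z$-ports. The first $D-2$ layers have $w$ nodes each, and the last two have one node each. The node $u$ points to the whole first layer, and each layer points to the whole next layer. The edge between the last two nodes has probability $p$.

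If $u$ adopts $Z$ at step $t$, the last node fires at step $t+D$ with probability

$$\big(1-(1-\kappa_Z)^w\big)^{D-2}\kappa_Z^2\,p,$$

and otherwise never fires. Choose $w=O(\log D)$ so that the first factor is at least $1/2$. Then choose $p$ so that the product is exactly $\eta=q_{\min}^2/2$. A wire *to* $v$ has an edge from its last node to $v$.

A *$Z$-supply line* is built in the same way from unseeded nodes, with $q_{Z|\emptyset}$ in place of $\kappa_Z$. It starts at a new node that is a seed for $Z$ only. It delivers $Z$ with probability $\eta$ and delivers nothing else.

**Gadgets.** A *gadget* is a piece of an acyclic network that receives edges only from its input nodes and has a port as its output. No input lies downstream of the gadget. The *history* of a node is its ordered list of adoptions with their steps. It has *deadline* $t$ if all these steps are at most $t$. Input histories are independent of the gadget's own randomness, so we may condition on them.

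Our gadgets come in families indexed by the deadline $t$ of the inputs. Their size is polynomial in $t$, and for rational $\mathbf Q$ they can be built in polynomial time. The constants in their descriptions do not depend on $t$.

**Definition 1 (Converter).** An *$(X,Y)$-converter of sign $s$* is such a family, with one input $u$ and a $Y$-port $o$ as output, for which there are constants $c$ and $\lambda>0$ with

$$\Pr[o\text{ fires}\mid\text{history of }u]=c+s\lambda\,\mathbf 1[u\text{ adopts }X]$$

for every history with deadline $t$.

A wire is a positive $(Y,Y)$-converter. Feeding one converter into another gives a converter whose sign is the product of their signs. For the second one, use $t$ plus the size of the first as the deadline.

**Phases.** Each construction below has a *core* of $d$ nodes, fed only by wires and supply lines. Put $\Delta=t+d+3$. A wire or supply line *in phase $j$*, for $j\in\{1,2\}$, is given length $j\Delta$.

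Every adoption in the core traces back, within $d$ steps, to step 0 or to a delivery. The core is therefore active only during the steps $[0,d]$ and $[j\Delta+1,\,j\Delta+t+d]$. We call these phases 0, 1 and 2. All messages within the core from one phase are handled before the next phase starts. A node's decisions depend only on the order of its messages, so the pauses between phases have no effect.

### 6.2 Converters for Positive Arcs

**Lemma 2.** *A positive arc from $X$ to $Y$ gives a positive $(X,Y)$-converter.*

*Proof.* Let $T$ be a context of the arc. The core is an edge $g\to o$, where $g$ is a seed for the items of $T$ and $o$ is a $Y$-port. Run an $X$-wire in phase 1 from $u$ to $g$.

Phase 0 does not depend on $u$. Let $c$ be the probability that $o$ fires in it. Nothing more happens unless $u$ adopts $X$, and in that case $o$ fires in phase 1 with some fixed probability $\lambda$.

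To see that $\lambda>0$, suppose the wire delivers and $o$ accepts $Y$. Suppose also that $g$ accepts $X$, refuses every item outside $T\cup\{X,Y\}$, and has $q_{Y|T}<\alpha^g_Y\le q_{Y|T\cup\{X\}}$. This event has positive probability, and on it $o$ fires in phase 1. ∎

### 6.3 Converters for Negative Arcs

A negative arc is harder to isolate, because $X$ may also help $Y$, in another context or through other items.

Fix $Y$. Let $P$ consist of $Y$ and all items that reach $Y$ using only positive arcs. By Lemma 2 and composition, every $Z\in P$ has a positive $(Z,Y)$-converter. Let $N$ be the set of items outside $P$ that have a negative arc to $Y$. Items outside $P\cup N$ have no arc to $Y$.

**Claim 1.** *While handling a message for an item outside $P$, a node adopts only items outside $P$, and its current GAP for each unadopted item of $P$ does not increase.*

*Proof.* No item is eligible before the message, and the message gives no new information about $P$. No positive arc enters $P$ from outside. So adopting an item outside $P$ cannot raise the GAP of an item of $P$ or make it eligible. ∎

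The next gadget passes a $Y$-signal, but almost entirely suppresses it if a second node has adopted an item of $N$.

**Lemma 3 (Veto gate).** *For every $N'\subseteq N$ and $\delta>0$, there is a gadget family with inputs $u,u'$ and a $Y$-port $o$ as output such that*

$$\Pr[o\text{ fires}\mid\text{histories}]=c+\lambda\,\mathbf 1[u'\text{ adopts }Y]\prod_{Z\in N':\ u\text{ adopts }Z}\theta_Z,$$

*where $\lambda>0$ and $0\le\theta_Z\le\delta$.*

*Proof.* The core is a $Y$-port $o_0$ followed by a chain of stages, with $K$ stages for each $Z\in N'$. Suppose stage $i$ belongs to $Z$, and let $T$ be a fixed context of the negative arc from $Z$ to $Y$. The stage has four nodes:

- $a_i$ and $b_i$, which are seeds for all items except $Y$ and $Z$;
- $g_i$, which is a seed for the items of $T$;
- a $Y$-port $o_i$.

Its edges are $o_{i-1}\to a_i\to g_i\to o_i$ and $b_i\to g_i$. It has its own $Z$-wire, in phase 1, from $u$ to $b_i$. A $Y$-wire in phase 2 runs from $u'$ to $o_0$. The output is the last port of the chain.

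Let $c$ be the probability that the output fires in phase 0. This does not depend on the inputs. By Claim 1, only items outside $P$ are adopted in phase 1, so no $o_i$ fires then. The output fires in phase 2 exactly when all the $o_i$ fire in phase 2.

Condition on $o_{i-1}$ firing in phase 2. Its only earlier messages come from step 0, and $a_i$ ignores all of them except the one for $Z$. Whether $o_i$ fires in phase 2 is thus determined by $z=\mathbf 1[u\text{ adopts }Z]$ and the randomness of stage $i$ and its wire. Call the probability $\beta_z$. We claim that $\beta_1<\beta_0$.

Fix the randomness of the stage. The node $a_i$ behaves identically for both values of $z$. In phase 2 it adopts nothing, or $Y$, or $Y$ followed by $Z$. By Claim 1, the trailing $Z$-message cannot make $g_i$ adopt $Y$. Let $J$ be the set that $g_i$ holds after phase 1. Then $o_i$ fires in phase 2 exactly when:

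- $a_i$ adopts $Y$ in phase 2;
- $g_i$ did not adopt $Y$ in phase 0;
- $\alpha_Y^{g_i}\le q_{Y|J}$ and $\alpha_Y^{o_i}\le\kappa_Y$.

Only $q_{Y|J}$ depends on $z$. By Claim 1 it is no larger for $z=1$ than for $z=0$. So success for $z=1$ implies success for $z=0$.

Now consider the following event of positive probability. The wire delivers if $z=1$. The node $a_i$ accepts $Y$ and refuses $Z$, while $b_i$ accepts $Z$ and refuses $Y$. The port $o_i$ accepts $Y$. Finally, $g_i$ accepts $Z$, refuses everything outside $T\cup\{Y,Z\}$, and has $q_{Y|T\cup\{Z\}}<\alpha_Y^{g_i}\le q_{Y|T}$.

On this event $J=T$ for $z=0$, and $J=T\cup\{Z\}$ for $z=1$. The stage therefore succeeds only for $z=0$, which proves $\beta_1<\beta_0$.

Multiplying over the stages gives the stated formula with $\theta_Z=(\beta_1/\beta_0)^K$. Take $K$ large. ∎

**Lemma 4.** *A negative arc from $X$ to $Y$ gives a negative $(X,Y)$-converter.*

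*Proof.* If $X\notin P$, apply Lemma 3 with $N'=\{X\}$ and $\delta=1/2$, taking $u'$ to be a new $Y$-seed.

Now let $X\in P$, and let $T$ be a context of the arc. We send $X$ to an unseeded node $b$, and arrange that the outcome in which $b$ adopts $X$ alone outweighs all others.

*Construction.* The constants $L$, $M$ and $\delta$ are chosen below.

1. Run an $X$-wire in phase 1 from $u$ to $b$.
2. Add $L$ *probes*. Each is a seed for the items of $T$, has an edge from $b$, and is fed by its own $Y$-supply line in phase 2. The core consists of $b$ and the probes.
3. For each $Z\in P\setminus\{X\}$, add $M$ copies of a positive $(Z,Y)$-converter with input $b$. Call its constants $c_Z$ and $\lambda_Z$.
4. Add a $Y$-port $u'$ with edges from all probes and all outputs of these converters.
5. Add a veto gate with inputs $b,u'$ and parameters $N,\delta$. Its output is the output of the gadget.

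The gadgets in steps 3 and 5 use deadlines large enough for their inputs.

*The output probability.* Condition on the history $h$ of $b$, and let $J(h)$ be its set of items. Each probe adopts $Y$ with a probability $p(h)$ that depends only on the ordered list of items in $h$. For the empty history this is $p_0=\eta q_{Y|T}$.

The probes and converters are conditionally independent. So $u'$ receives no $Y$-message with probability $C\,\Gamma(h)$, where

$$C=(1-p_0)^L\prod_{Z\in P\setminus\{X\}}(1-c_Z)^M,\qquad
\Gamma(h)=\Big(\frac{1-p(h)}{1-p_0}\Big)^{L}\prod_{Z\in (J(h)\cap P)\setminus\{X\}}\gamma_Z^M,$$

and $\gamma_Z=1-\lambda_Z/(1-c_Z)$. Since $0<\lambda_Z\le1-c_Z$, we have $C>0$ and $0\le\gamma_Z<1$. Define

$$\Phi(h)=\big(1-C\,\Gamma(h)\big)\,\mathbf 1[J(h)\cap N=\emptyset]\ \in[0,1].$$

By Lemma 3, the output fires with conditional probability

$$c+\lambda\kappa_Y\big(\Phi(h)+e(h)\big),\qquad 0\le e(h)\le\delta.\tag{2}$$

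*Choice of constants.* Fix the randomness of $b$ and its wire. Let $h_0$ be the history of $b$ if $u$ does not adopt $X$, and $h_1$ its history if $u$ does. Then $J(h_0)\subseteq J(h_1)$ and $X\notin J(h_0)$.

Let $\mathcal E$ be the event that the wire delivers and that $b$ accepts $X$ and refuses all other items. Its probability is $\rho=\eta\,q_{\min}(1-q_{\max})^{m-1}>0$. On $\mathcal E$ we have $J(h_0)=\emptyset$, $J(h_1)=\{X\}$, and

$$p(h_1)=\eta\big(q_{X|T}\,q_{Y|T\cup\{X\}}+(1-q_{X|T})\,q_{Y|T}\big)<p_0 .$$

Thus $\Gamma(h_1)=\Lambda^L$ on $\mathcal E$, for a constant $\Lambda>1$. Choose $L$ with $\rho\Lambda^L\ge2$. Next choose $M$ with $\gamma_Z^M\le(1-p_0)^L$ for all $Z\in P\setminus\{X\}$. Finally put $\delta=C/2$.

*The sign.* We claim that in every outcome

$$\Phi(h_1)-\Phi(h_0)\le C.\tag{3}$$

If $J(h_0)$ meets $N$, both terms vanish. Otherwise it suffices to show $\Gamma(h_0)\le1$, because then $\Phi(h_0)\ge1-C$. If $J(h_0)$ meets $P$, it meets $P\setminus\{X\}$, and the choice of $M$ gives the bound. If it does not, then no item of $J(h_0)$ has an arc to $Y$. In that case $p(h_0)=p_0$ and $\Gamma(h_0)=1$. This proves (3).

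On $\mathcal E$, the left side of (3) equals $C-C\Lambda^L$. Hence

$$\mathbb E[\Phi(h_1)-\Phi(h_0)]\le C-\rho\, C\Lambda^L\le-C.$$

By (2), adoption of $X$ by $u$ lowers the output probability by at least $\lambda\kappa_YC/2>0$.

The distribution of the ordered list of items adopted by $b$ depends only on whether $u$ adopts $X$. So the two output probabilities depend neither on $t$ nor on the rest of the history of $u$. ∎

Composing Lemmas 2 and 4 along a walk gives the following.

**Proposition 1.** *Every walk of sign $s$ from $Z$ to $Y$, including the empty walk, gives a $(Z,Y)$-converter of sign $s$.*

### 6.4 From Boolean Functions to All Set Functions

A *monotone CNF* on $U$ is a function $F:2^U\to\{0,1\}$ given by $\ell\ge1$ nonempty subsets of $U$, called clauses. It has $F(S)=1$ exactly when $S$ meets every clause. Every nonconstant nondecreasing Boolean function has this form. Write $F_+=F$ and $F_-=1-F$.

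**Lemma 5.** *Suppose there is an arc of sign $s$ from $X$ to $Z$. For every monotone CNF $F$ with $\ell$ clauses and every integer $r\ge1$, there is an acyclic network with a $Z$-port $o$, in which the nodes of $U$ are unseeded and have no in-edges, such that*

$$\big|\Pr[o\text{ fires}]-\kappa_ZF_s(S\cap U)\big|\le\ell\,2^{-r}$$

*for every set $S$ of added $X$-seeds with $|S\setminus U|\le r$. The port can fire only at one fixed step, independent of $S$. The network has size polynomial in $r,\ell,|U|$, and for rational $\mathbf Q$ it can be built in polynomial time.*

The proof is in the appendix. We now turn these approximations into exact identities.

*Proof of Theorem 1.* Lemma 1 gives part 1 and the first assertion of part 2. It remains to realize $f$.

Let $\mathcal F$ be the finite-dimensional space of functions $2^U\to\mathbb R$ modulo constants. Consider acyclic networks in which the nodes of $U$ are unseeded and have no in-edges. A *port function* is the firing probability of a $Y$-port in such a network, as a function of the added $X$-seeds $S\subseteq U$. Let $\mathcal K\subseteq\mathcal F$ be the convex cone generated by the port functions.

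Let $s\in\Sigma(X,Y)$. Split a walk of sign $s$ into a first arc from $X$ to $Z$, of sign $s_1$, and a remainder of sign $s_2$. Feed the port of Lemma 5 into the converter of Proposition 1. As $r\to\infty$, the resulting port function tends to

$$c+s_2\lambda\kappa_ZF_{s_1}=\text{constant}+s\lambda\kappa_ZF.$$

Here we use that the converter's constants do not depend on its deadline. Thus $sF\in\overline{\mathcal K}$ for every monotone CNF $F$.

Modulo constants, a nondecreasing function is a nonnegative combination of the indicators of its upper level sets. So $\overline{\mathcal K}$ contains $sg$ for every nondecreasing $g$.

In case 2, $f$ therefore lies in the interior of $\overline{\mathcal K}$. In finite dimension, a convex set and its closure have the same interior [13, Theorem 6.3]. The vertices of a small simplex around $f$ thus lie in $\mathcal K$. Hence finitely many port functions $g_1,\dots,g_j$ generate a cone that contains a neighborhood of $f$.

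Glue the corresponding networks along $U$. They do not interact, since $U$ has no in-edges. Let $\psi$ be the response function of the glued network. For large $\lambda'$, the function $f-\psi/\lambda'$ lies in that neighborhood. Therefore

$$\lambda' f=\psi+\sum_i w_ig_i\quad\text{in }\mathcal F,\qquad w_i\ge0.\tag{4}$$

Attaching a new $Y$-port to the $i$th port, by an edge of probability $p$, adds exactly $p\kappa_Yg_i$ to the response function. Finitely many such leaves add $w_ig_i$. By (4), the resulting response function is $\lambda' f$ plus a constant.

In case 3, $\overline{\mathcal K}=\mathcal F$, because every set function is a difference of two nondecreasing functions. Applying the simplex argument at $0$ gives finitely many port functions that generate all of $\mathcal F$ as a cone. Then (4) can be solved with $\lambda'=1$ for every $f$. ∎

## 7 Conclusions & Future Work

For interior GAPs, the interaction graph determines how far the structural results of [10] extend. An item that lies on no closed walk admits RR-sets. With only positive feedback, monotonicity is the only constraint on marginal gains, up to scale and limits. With negative feedback there is no constraint.

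Three questions remain open here. The first is to classify boundary GAPs for three or more items, where Theorem 3 suggests there will be exceptions. The second is to determine how small the additive constant in Theorem 1 can be. The third is whether Lemma 1 holds when the order of reconsideration depends on the history of the cascade.

## Appendix: Remaining Proofs

### A.1 Proofs for Results in Section 4

*Proof of Theorem 2.*

**The approximable cases.** Suppose $+\notin\Sigma(X,Y)$. If $X\ne Y$, the empty set is optimal by Lemma 1. If $X=Y$, then $\Sigma(X,X)=\emptyset$, and the gain is a coverage function.

If $S_X=V$ there is nothing to do. Otherwise the optimum is at least $1-q_{\max}$, since a non-seed refuses $X$ with that probability. Polynomially many simulations estimate each gain within additive error $O(\epsilon(1-q_{\max})/k)$ with high probability. Greedy selection with these estimates gives the ratio $1-1/e-\epsilon$, as in [9, 12].

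**The reduction.** Suppose $+\in\Sigma(X,Y)$. Split a positive walk into a first arc from $X$ to $Z$ and a remainder. Both have the same sign $s$.

Take a Vertex Cover instance with vertex set $U$, at least one edge, and budget $k\le|U|$. Let $r$ be its number of vertices plus edges; we may assume $r$ is large. Let $F$ have the edges as clauses, and build the network of Lemma 5 with port $o$.

Attach to $o$ a total of $R=r^a$ copies of a $(Z,Y)$-converter of sign $s$, where the integer constant $a$ is chosen below. Let $\lambda$ be the converter's constant. Let $n_0=\mathrm{poly}(r)$ bound the sizes of the network of Lemma 5 and of one converter. Attach

$$n_1=\lceil (n_0+1)/(\kappa_Y\lambda)\rceil$$

new $Y$-ports as leaves to the output of each copy. Then $R\le n\le n_0+R(n_0+n_1)$.

**The gap.** Let $\varphi(S)$ be the probability that $o$ fires when the seeds $S$ are added. The port fires only at a fixed step. So, conditional on whether it fires, the distribution of its history does not depend on $S$.

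A copy that contains no added seed, counting its leaves, therefore contributes $b_0+b_1\varphi(S)$ to $\sigma_Y$, with $b_0,b_1$ independent of $S$. The leaves contribute $s\kappa_Y\lambda n_1$ to $b_1$, and the other nodes contribute at most $n_0$ in absolute value. Hence

$$1\le sb_1\le n_0+n_1.$$

If $S\subseteq U$ is a vertex cover, Lemma 5 gives $s(\varphi(S)-\varphi(\emptyset))\ge\kappa_Z-2r2^{-r}\ge\kappa_Z/2$. The gain is then at least

$$R\kappa_Z/2-n_0.\tag{5}$$

Now let $S$ be any set of at most $k$ nodes such that $S\cap U$ is not a vertex cover. Then $|\varphi(S)-\varphi(\emptyset)|\le2r2^{-r}$, and at most $k$ copies contain an added seed. The gain is at most

$$n_0+k(n_0+n_1)+2r2^{-r}R(n_0+n_1).\tag{6}$$

There is a constant $d$, independent of $a$, with the following property. For every sufficiently large fixed $a$ and all large $r$, (5) is at least $n/r^d$ and (6) is at most $r^d$.

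Choose such an $a$ with $a\epsilon>2d$. Since $n\ge r^a$, the ratio $n/r^{2d}$ exceeds $n^{1-\epsilon}$. Whenever a vertex cover of size at most $k$ exists, an $n^{1-\epsilon}$-approximation must therefore return a set containing one. ∎

### A.2 Proofs for Results in Section 5

*Proof of Theorem 3.* Write $a_0=q_{A|\emptyset}$, $a_1=q_{A|B}$, $b_0=q_{B|\emptyset}$ and $b_1=q_{B|A}$. Thus $a_1<a_0$ and $b_0<b_1$.

As in [10], it suffices to violate a property strictly for the adoption probability of one sink. Sufficiently many copies of that sink then violate it for the spread. All edges in the examples have probability 1.

We use one observation twice. Suppose an unseeded sink $v$ is surely informed of $B$ before any $A$-message arrives. Then

$$\Pr[v\text{ adopts }B]=b_0+(b_1-b_0)\,a_0\Pr[v\text{ is informed of }A].\tag{7}$$

**Part 1.** Take a path $y\to w_1\to w_2\to v$ with $y$ an $A$-seed, and a separate $B$-seed pointing to $v$. Let $p(S)$ be the probability that $w_2$ adopts $A$ when $S\subseteq\{w_1,w_2\}$ is added to $S_B$. Then

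$$p(\emptyset)=a_0^2,\quad p(\{w_2\})=a_0a_1,\quad p(\{w_1\})=a_1\big(b_0a_1+(1-b_0)a_0\big),\quad p(\{w_1,w_2\})=a_1^2.$$

So $p(\{w_2\})<p(\emptyset)$, and

$$p(\emptyset)+p(\{w_1,w_2\})-p(\{w_1\})-p(\{w_2\})=(a_0-a_1)\big(a_0-(1-b_0)a_1\big)>0.$$

By (7), both monotonicity and submodularity fail at $v$.

**Part 2.** Let $\mathbf Q'$ be obtained from $\mathbf Q$ by lowering $b_1$ to $b_0$. We show that in each possible world, the $A$-adopters are the same under $\mathbf Q$ and $\mathbf Q'$.

Call a $B$-adoption *late* if it occurs after step 0 at a node that already holds $A$. A node follows the same rule under $\mathbf Q$ and $\mathbf Q'$ up to and including its adoption of $A$. Every adoption that it makes afterwards, beyond step 0, is late.

Consider a message from a late adoption, arriving at a node $v$ that does not hold $A$. The sender has already informed $v$ of $A$. If $a_0=1$, then $v$ must already hold $B$, and the message does nothing. If $b_0=0$, then $v$ cannot adopt $B$ before $A$, apart from a null event. In both cases the message affects only late adoptions. By induction on the steps, all adoptions that are not late agree under $\mathbf Q$ and $\mathbf Q'$, including their steps and order.

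The interaction graph of $\mathbf Q'$ is a single negative arc from $B$ to $A$. By Lemma 1, the set of $A$-adopters grows with $S_A$ and shrinks with $S_B$, and $\sigma_A$ is a coverage function of $S_A$.

Under $\mathbf Q$, call a node *passable* if $\alpha_B\le b_0$, or if $\alpha_B\le b_1$ and it eventually adopts $A$. The $B$-adopters are exactly the nodes reached from $S_B$ by live paths whose nodes after the first are passable. This set grows with the set of $A$-adopters, and hence with $S_A$.

**Part 3.** Now $0<a_0<1$ and $0<b_0<1$. Take a path $w\to x\to z\to v$, two nodes $u_1,u_2$ pointing to $w$, and a $B$-seed $y$ pointing to $x$. Join a separate $A$-seed to $v$ by many disjoint paths of length 10. With enough paths, one of them delivers $A$ at step 10 with probability at least $1-\delta$.

We will seed $u_1,u_2$ only with $A$, and $w$ only with $B$. Let $p$ be the probability that $w$ adopts $A$. The node $x$ is informed of $B$ at step 1, before any $A$-message. The first item adopted by $z$ is $B$ in exactly two cases.

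- The node $x$ adopts $B$ at step 1, and $z$ adopts it at step 2. This has probability $b_0^2$.
- The node $x$ adopts $A$ and then $B$ at step 2, after which $z$ declines $A$ and adopts $B$. This has probability $p\,a_0(b_1-b_0)(1-a_0)b_0$.

In these cases $v$ adopts $B$ before hearing of $A$ with probability $b_0$. In all other cases it cannot do so. Up to an error of $\delta$, it follows that

$$\Pr[v\text{ adopts }A]=a_0-(a_0-a_1)\,b_0^2\,\big(b_0+p\,a_0(1-a_0)(b_1-b_0)\big).$$

This is strictly decreasing in $p$. Take $\delta$ sufficiently small.

Adding $S\subseteq\{u_1,u_2\}$ to $S_A$ gives $p=a_0\mathbf 1[S\ne\emptyset]$. So the adoption probability of $v$ is neither nondecreasing nor submodular in $S_A$.

Next keep $u_1$ as an $A$-seed, and add $w$ to $S_B$. This lowers $p$ from $a_0$ to $a_1$, and so raises the probability that $v$ adopts $A$.

Finally, add a sink $v'$ with edges from $v$ and $y$. By (7), making $u_1$ an $A$-seed lowers the probability that $v'$ adopts $B$. ∎

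### A.3 Proofs for Results in Section 6

*Proof of Lemma 5.* Let $T$ be a context of the arc. Write $x_0=q_{X|T}$, $z_0=q_{Z|T}$ and $z_1=q_{Z|T\cup\{X\}}$. Then $z_1-z_0$ has sign $s$.

**Contacts.** A *contact* for a clause is a path $j\to b\to g$, together with an edge from each node of the clause to $g$. The entry $j$ is a seed for $T\cup\{X\}$. The node $b$ and the exit $g$ are seeds for $T$. No item outside $T\cup\{X,Z\}$ will ever reach a contact.

The contact *conducts* if $g$ adopts $Z$ when $j$ is informed of $Z$ at some step $t\ge1$. The node $b$ hears of $X$ at step 1, before it can hear of $Z$. The node $g$ can hear of $Z$ only from step 3 on. If it hears of $X$, it does so either by step 2 or immediately after $Z$ in the same step. So conduction does not depend on $t$, and each node adopts $Z$ in the step when $Z$ first arrives or never.

Consider a contact with no added seed among $j,b,g$. We compare the case where $S$ hits its clause with the case where $S$ misses it.

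If $b$ adopts $X$ at step 1, or never adopts $Z$, the two cases have the same outcome. Otherwise $b$ sends either $Z$ alone or $Z$ followed by $X$. The probability that $g$ then adopts $Z$ is as follows.

| Messages from $b$ | Clause hit | Clause missed |
|---|---|---|
| $Z$ alone | $z_0+x_0(z_1-z_0)$ | $z_0$ |
| $Z$, then $X$ | $z_0+x_0(z_1-z_0)$ | $z_0+x_0\max\{z_1-z_0,0\}$ |

In the first row, which has positive probability, the difference has sign $s$. In the second row it is zero or has sign $s$.

Call a clause *active* if it is hit and $s=+$, or if it is missed and $s=-$. We have shown that a contact conducts with probability $\xi_1$ when its clause is active and $\xi_0$ otherwise, for constants $0<\xi_0<\xi_1<1$.

**Composition.** To put blocks in parallel, take the union of their entries and the union of their exits. To put two blocks in series, join every exit of the first to every entry of the second.

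An entry reacts only to its first $Z$-message. So contacts conduct independently, and a block carries $Z$ from its entries to an exit exactly when it contains such a path of conducting contacts. An added $X$-seed inside a contact affects the conduction of that contact only.

**Amplification.** Let $L$ be the least even integer with $\omega=(\xi_1/\xi_0)^{L/2}\ge8r$. Put $M=\lceil(\xi_0\xi_1)^{-L/2}\rceil$, which is polynomial in $r$. A *relay* consists of $M$ parallel rows, each with $L$ contacts for one clause in series.

If the clause is active, a relay without added seeds fails to conduct with probability at most $\exp(-M\xi_1^L)\le e^{-\omega}$. If the clause is inactive, it conducts with probability at most $M\xi_0^L\le2/\omega$. Both errors are at most $1/(4r)$.

A *switch* consists of $2r$ parallel rows, each with $2r$ relays in series. Added seeds touch at most $r$ relays.

- If the clause is active, at least $r$ rows are untouched, and each fails with probability at most $1/2$. The switch fails with probability at most $2^{-r}$.
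- If the clause is inactive, each row has at least $r$ untouched relays. The switch conducts with probability at most $2r(4r)^{-r}\le2^{-r}$.

**The network.** Take one switch for each clause. Put the switches in series if $s=+$, and in parallel if $s=-$. Let a new seed for $Z$ alone point to all entries of the resulting block, and let all its exits point to the $Z$-port $o$. Adding an $X$-seed at either of these two nodes does not affect whether $o$ fires.

Except with probability $\ell2^{-r}$, the port is informed of $Z$ exactly when $F_s(S\cap U)=1$. It then fires with probability $\kappa_Z$. All paths from the $Z$-seed to $o$ have the same length, so the firing step is fixed. ∎
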